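# THE NUMBER AND THE TYPICAL SHAPE OF THE FORESTS IN FEYNMAN–KAC PARTICLE EXPANSIONS

Claude

*Autonomous unpublished manuscript*

The $q$th moment of an unnormalized Feynman–Kac particle measure at time $n$ is a sum over the unlabeled forests having $q$ vertices on each of $n+2$ levels. We show that, as $q\to\infty$ and uniformly in $n$, the number of these forests is
$$e^{O(q)}\big[(1+o(1))\,\alpha^q/\sqrt{2\pi\sigma^2q}\,\big]^{(n-\log^*q)_+}.$$
Here $\alpha=2.9557\ldots$ is Otter's constant, $\sigma^2$ is given by an explicit Szegő integral, and $\log^*q$ is the number of logarithms needed to bring $q$ down to at most 1. When $n\ge1$ and the $n$-fold logarithm $\log^{(n)}q$ tends to infinity, the logarithm of this number is equivalent to $\pi^2q/(6\log^{(n)}q)$. Finally, when $q\to\infty$ and $n/q\to\infty$, the genealogy of a fixed number of vertices, sampled on a random level of a uniform forest, converges to Kingman's coalescent with effective population size $(0.822\ldots)q$.

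**0. Introduction.** A Feynman–Kac particle model is a population of $N$ individuals that explore a state space and are selected according to a potential function. Del Moral, Patras and Rubenthaler [5] showed that the moments of its unnormalized occupation measures are polynomials in $1/N$. The terms of the $q$th moment at time $n$ are indexed by the set $\mathcal F_{n,q}$ of rooted unlabeled forests with exactly $q$ vertices on each of the levels $0,\ldots,n+1$. Expansions of this kind have since been used for variance estimates [3] and for particle Gibbs samplers [4].

We ask how many terms there are, and what a typical term looks like. The terms are linearly independent (Proposition 1.1), so their number is also the dimension of the space that they span. In genetic language, it is the number of different complete histories of a haploid population of constant size whose individuals have no names. A recursion for this number is given in [5], Section 3.4. To our knowledge, its order of magnitude has not been studied.

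A first guess is to divide the number $q^{q(n+1)}$ of labeled forests by the number $(q!)^{n+2}$ of relabelings. This ratio stays below 1 until $n$ is about $\log q$, and it grows by a factor close to $e$ per vertex. Neither feature is shared by $|\mathcal F_{n,q}|$. The transition takes place at $n=\log^*q+O(1)$, and the growth per vertex is Otter's constant. Theorem 1.2 gives the growth per level up to a factor $1+o(1)$, and Theorem 1.3 describes the range below the transition. The count is precise enough to determine the shape of a typical forest. A uniform labeled forest is a Wright–Fisher genealogy of size $q$. A long uniform unlabeled forest, seen from a typical level, has the genealogy of a population that is smaller by about 18 percent (Theorem 1.4).

The closest earlier results concern unlabeled trees of which only the total size is prescribed. They were counted by Pólya [16] and Otter [13]. Their profile was studied in [7], and their convergence to the continuum random tree was proved in [10] and [15]. We borrow from [2, 8, 15] the idea of equipping a tree with a random automorphism, whose fixed points form a critical Galton–Watson tree carrying small decorations. The constant $0.822\ldots$ appears in [8, 15] as the proportion of fixed points. Prescribing the size is one constraint, of polynomially small probability. Our forests satisfy one constraint per level, and the main work consists in finding the exact cost of these constraints, uniformly in their number. For trees with $m$ vertices and fixed depth $k\geq3$, Pach, Pluhár, Pongrácz and Szabó [14] proved that the logarithm of the count is equivalent to $\pi^2m/(6\log^{(k-2)}m)$. For fixed $n$, Theorem 1.3 is a close relative of their result. Its new feature is the uniformity in $n$, which we need in order to locate the transition.

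Section 1 recalls the expansion and states the results. Section 2 treats the first $\log^*q$ levels. Section 3 expresses the remaining count by means of a branching process, and Section 4 estimates the probability that this process has a flat profile. Section 5 is devoted to genealogies, and Section 6 lists some consequences.

*Notation.*

*Integers and logarithms.* We set $[q]=\{1,\ldots,q\}$, $(q)_k=q!/(q-k)!$ and $x_+=\max(x,0)$. The symmetric group of $[q]$ is $\mathbf S_q$. The $j$th iterates of $\log$ and $\exp$ are $\log^{(j)}$ and $\exp^{(j)}$, and
$$\log^*q:=\min\{j\ge0:\ q\le\exp^{(j)}(1)\}.$$
The constants implied by $O(q)$ are absolute.

*Trees.* Let $\mathcal T$ be the set of nonempty rooted unlabeled trees. A tree $T$ has $|T|$ vertices, of which $v_r(T)$ are at distance $r$ from the root, and we set $V_T(z)=\sum_rv_r(T)z^r$. By [13, 16], the series $t(z)=\sum_{T\in\mathcal T}z^{|T|}$ has radius of convergence $\rho=0.33832\ldots$, and
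$$t(z)=z\exp\sum_{k\ge1}\frac{t(z^k)}k,\qquad t(\rho)=1.\tag{0.1}$$
Otter's constant is $\alpha=1/\rho$.

**1. Feynman–Kac forests.**

1.1. *Definitions.* Following [5], we call a sequence $\mathbf a=(a_0,\ldots,a_{h-1})$ of maps from $[q]$ into itself a *jungle* of height $h$. The vertex $v$ of level $i+1$ has parent $a_i(v)$ on level $i$. The group $\mathbf S_q^{h+1}$ acts on jungles by
$$\mathbf s(\mathbf a)=(s_ia_is_{i+1}^{-1})_{0\le i<h}.$$
For $h=n+1$, the set of orbits is $\mathcal F_{n,q}$, and $\#(\mathbf f)$ is the cardinality of the orbit $\mathbf f$.

A Feynman–Kac model consists of an initial law $\eta_0$, Markov transitions $M_p$, and potentials $G_p$ bounded away from $0$ and $\infty$. Set $Q_p(x,dy)=G_{p-1}(x)M_p(x,dy)$. The particle model starts from $N$ independent samples of $\eta_0$. Given the empirical measure $\eta^N_{p-1}$ of generation $p-1$, generation $p$ consists of $N$ independent samples of the law proportional to $\eta_{p-1}^NQ_p$. The unnormalized measure is $\gamma_n^N=\eta_n^N\prod_{p<n}\eta_p^N(G_p)$.

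If $\mathbf f$ is the orbit of $\mathbf a$, and $F$ is a bounded symmetric function of $q$ variables, set
$$\Delta^{\mathbf f}_{n,q}(F)=\int\prod_{v\in[q]}\eta_0(dx_0^v)\prod_{p=1}^n\prod_{v\in[q]}Q_p\big(x_{p-1}^{a_{p-1}(v)},dx_p^v\big)\,F\big(x_n^{a_n(1)},\ldots,x_n^{a_n(q)}\big).\tag{1.1}$$
Let $|a_p|$ be the cardinality of the image of $a_p$. Proposition 2.6 of [5] states that, for $q\le N$,
$$\mathbb E\big[(\gamma_n^N)^{\otimes q}(F)\big]=\sum_{\mathbf f\in\mathcal F_{n,q}}\#(\mathbf f)\prod_{p=0}^n\frac{(N)_{|a_p|}}{N^q\,(q)_{|a_p|}}\ \Delta^{\mathbf f}_{n,q}(F).\tag{1.2}$$
Every forest has a positive coefficient, and no term can be expressed through the others.

PROPOSITION 1.1. *The quantities $\Delta^{\mathbf f}_{n,q}(f^{\otimes q})$, $\mathbf f\in\mathcal F_{n,q}$, are linearly independent functions of the model and of $f$. This remains true when all the state spaces are $[q]$.*

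PROOF. On $[q]$, the $Q_p$ can be any matrices with positive entries. The quantity (1.1) is a polynomial in the entries of $\eta_0$, $Q_p$ and $f$, and it is homogeneous of degree $q$ in $\eta_0$. A linear relation is therefore an identity between polynomials. Given a jungle $\mathbf b$, consider the monomial
$$\prod_{j\in[q]}\Big[\eta_0(j)\,f(b_n(j))\prod_{p=1}^nQ_p(b_{p-1}(j),j)\Big].$$
A term of (1.1) equals this monomial exactly when the maps $x_p:v\mapsto x_p^v$ are bijections, $x_{p-1}a_{p-1}=b_{p-1}x_p$ for $1\le p\le n$, and $x_na_n=b_nx_{n+1}$ for some permutation $x_{n+1}$. So the monomial occurs in $\Delta^{\mathbf f}_{n,q}(f^{\otimes q})$ if and only if $\mathbf b\in\mathbf f$. □

1.2. *Asymptotic formulas.* For $|z|=1$, we set
$$B(z)=\sum_{r\ge0}b_rz^r:=1+z\sum_{k\ge2}\sum_{T\in\mathcal T}\rho^{k|T|}V_T(z),\qquad g(z):=\sum_{k\ge2}k\sum_{T\in\mathcal T}\rho^{k|T|}|V_T(z)|^2 .$$
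We check in Section 3.2 that these series converge and that $B$ does not vanish. Our constants are
$$c:=\frac1{B(1)},\qquad \sigma^2:=c\,\exp\int_0^{2\pi}\log\Big(1+\frac{|1-e^{i\omega}|^2\,g(e^{i\omega})}{|B(e^{i\omega})|^2}\Big)\frac{d\omega}{2\pi}.$$
Numerically, $c\approx0.822$ and $\sigma^2\approx1.63$. These approximations are not used in the proofs.

THEOREM 1.2. *There exist a constant $C$ and a sequence $\nu_q\to0$ such that, for all $n\ge0$ and $q\ge1$,*
$$\bigg|\log|\mathcal F_{n,q}|-(n-\log^*q)_+\,\log\frac{\alpha^q}{\sqrt{2\pi\sigma^2q}}\bigg|\le Cq+\nu_q\,n .$$

THEOREM 1.3. *As $\log^{(n)}q\to\infty$, we have, uniformly in $n\ge1$,*
$$\log|\mathcal F_{n,q}|\sim\frac{\pi^2}6\,\frac q{\log^{(n)}q}.$$

Kingman's $k$-coalescent [12] is the Markov process on partitions of $[k]$ that starts from the singletons and in which each pair of blocks merges at rate 1.

THEOREM 1.4. *Fix $k\ge2$. Choose uniformly a forest in $\mathcal F_{n,q}$, then a level $I\in\{0,\ldots,n+1\}$, and then a sequence of $k$ distinct vertices on this level. Let $\Pi_j$ be the partition of $[k]$ that groups the vertices having the same ancestor on level $(I-j)_+$. If $q\to\infty$ and $n/q\to\infty$, then $(\Pi_{\lfloor cqt\rfloor})_{t\ge0}$ converges in law to Kingman's $k$-coalescent.*

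For a uniform jungle, that is, when $\mathbf f$ has weight $\#(\mathbf f)$, the classical statement [12] has $q$ in place of $cq$.

REMARK 1.5. We do not identify the term of order $q$ in Theorem 1.2. Theorem 1.4 concerns a random level, and it makes no claim about the top level.

**2. The first levels.** We write $\mathsf F_h$ for the number of orbits of jungles of height $h$, so that $|\mathcal F_{n,q}|=\mathsf F_{n+1}$. We write $\mathsf A_h$ for the number of orbits under the subgroup $\{1\}\times\mathbf S_q^h$. These are the forests whose roots are labeled.

Both sequences are nondecreasing, since removing the top level is a surjection. Moreover,
$$\mathsf F_0=\mathsf A_0=1,\qquad\mathsf F_{h+m}\le\mathsf F_h\mathsf A_m,\qquad\mathsf A_{h+m}\le\mathsf A_h\mathsf A_m,\qquad\mathsf A_1=\tbinom{2q-1}q\le4^q.\tag{2.1}$$
Indeed, one can bring the first $h$ maps to a chosen representative, and then do the same for the last $m$ maps by permuting only the levels above $h$.

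We call a forest *full* if all its leaves are on its top level. A full forest with $q$ leaves has at most $q$ vertices per level. It can be *completed* to a forest with exactly $q$ vertices per level by adding childless vertices. The original forest is recovered by keeping the top level and its ancestors.

2.1. *Forests of small height.*

PROOF OF THEOREM 1.3. Set $h=n+1$, $y=y_1=\log^{(n)}q$ and $y_{j+1}=e^{y_j}$. Thus $y_h=q$ and $y\le y_{h-1}=\log q$. Recall that $\zeta(2)=\pi^2/6$. None of the estimates below depends on $h$.

*Upper bound.* Fix $\delta\in(0,1/2)$. Give the weight $e^{-x_j}$ to each vertex of level $h-j$, where
$$x_0=\frac{\zeta(2)}{(1-2\delta)y},\qquad x_1=y^{-2},\qquad x_{j+1}=y_j^{-2}\quad(1\le j<h).$$
Let $e^{u_j}$ be the total weight of the forests, with any profile, that are rooted on level $h-j$ and do not go beyond level $h$. A forest is a multiset of trees. So $u_j$ is the sum of $-\log(1-w)$, where $w$ runs through the weights of the trees rooted on level $h-j$. For large $y$, this gives
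$$u_1=-\sum_{k\ge0}\log(1-e^{-x_1-kx_0})\le\log(1+y^2)+\frac{\zeta(2)}{x_0}\le(1-\delta)y_1 .$$
The trees rooted on level $h-j-1$ have total weight $e^{u_j-x_{j+1}}$, and each has weight at most $e^{-x_{j+1}}$. Since $-\log(1-w)\le w/(1-w)$, we get $u_{j+1}\le e^{u_j}/x_{j+1}$. By induction, for large $y$,
$$u_{j+1}\le y_j^2\,y_{j+1}^{1-\delta}\le(1-\delta)y_{j+1}.$$
In particular $u_h\le(\log q)^2q^{1-\delta}=o(q/y)$. Therefore
$$\log\mathsf F_h\le u_h+q\sum_{j=0}^hx_j=\Big(\frac{\zeta(2)}{1-2\delta}+o(1)\Big)\frac qy .$$

*Lower bound.* Set $l_1=\lfloor y^2/\zeta(2)\rfloor$ and $l_{j+1}=k_jl_j$, where $k_j=\lfloor y_{j+1}\rfloor$ for $j\le h-2$, and $k_{h-1}=\lfloor q/l_{h-1}\rfloor$. Since $y_j^2\le y_{j+1}$, we have $l_{h-1}\le(\log q)^2$. Hence $l_h\le q$ and $l_h\sim q$.

Let $E_j$ be the logarithm of the number of full forests of height $j$ with $l_j$ leaves. For $j=1$, these are the partitions of the integer $l_1$. By [11], $E_1\sim2\sqrt{\zeta(2)l_1}\sim2y$. Adding a common root turns a full forest of height $j$ into a full tree of height $j+1$. Counting the multisets of $k_j$ such trees, we find
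$$E_{j+1}\ge k_j(E_j-\log k_j)\ge k_j(E_j-y_j).$$
For $2\le j<h$, we have $y_j/l_j\le2/l_{j-1}$. It follows that
$$\frac{E_h}{l_h}\ge\frac{E_1}{l_1}-\sum_{j=1}^{h-1}\frac{y_j}{l_j}\ge\frac{E_1-y-4}{l_1}\sim\frac{\zeta(2)}y .$$
Adding $q-l_h$ paths of height $h$ and then completing is an injective operation. Hence $\log\mathsf F_h\ge E_h$. □

2.2. *Labeling the roots.* The next proposition shows that $\log^*q$ levels are what it takes to make $q$ vertices essentially distinguishable.

PROPOSITION 2.1. *With $\ell=\log^*q$, we have, for every $h\geq0$,*
$$\log\mathsf F_h=\log\mathsf A_{(h-\ell)_+}+O(q).$$

PROOF. For $1\le j<\ell$, we have $\log^{(\ell-j)}q>\exp^{(j-1)}(1)$. By Theorem 1.3, there is thus an absolute $j$ such that $\mathsf F_{(\ell-j)_+}\le e^q$ for all $q$. By (2.1), $\log\mathsf F_\ell=O(q)$, and the upper bound follows.

For the lower bound, we construct an almost rigid forest. Let $\mathcal R_1$ consist of the three trees of height 1 having one, two and three leaves. Let $\mathcal R_{j+1}$ consist of the trees obtained by adding a common root to a nonempty set of *distinct* elements of $\mathcal R_j$. Then $|\mathcal R_{j+1}|=2^{|\mathcal R_j|}-1$ and $|\mathcal R_2|=7$. Since $2^{2x+2}-1\ge2e^x+2$ for $x\ge1$, we obtain
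$$|\mathcal R_{\ell+2}|\ge2\exp^{(\ell)}(1)+2\ge q .$$
If the values taken by a finite list of positive integers form an interval starting at 1, then so do the sums of its nonempty sublists. By induction, the numbers of leaves of the trees of $\mathcal R_j$ form such an interval. Hence some set of distinct trees of $\mathcal R_{\ell+2}$ is a full forest $\mathbf g$ with exactly $q$ leaves. An automorphism of $\mathbf g$ fixes every vertex that is not a leaf, and sibling leaves come in groups of at most three. So $\mathbf g$ has at most $2^q$ automorphisms.

Complete $\mathbf g$, number its top vertices, and graft on them a forest of height $m$ with labeled roots. An isomorphism between two results induces an automorphism of $\mathbf g$, so each result is obtained at most $2^q$ times. Thus $\mathsf F_{\ell+2+m}\ge2^{-q}\mathsf A_m$. By (2.1), $\mathsf F_h\ge32^{-q}\mathsf A_{(h-\ell)_+}$ for every $h$. □

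**3. A branching process of cycles.**

3.1. *A transfer matrix.* Let $\Lambda_q$ be the set of cycle types in $\mathbf S_q$, that is, of sequences $\lambda=(\lambda_j)_{j\ge1}$ of nonnegative integers with $\sum_jj\lambda_j=q$. The identity has type $\iota=(q,0,\ldots)$. The proportion of permutations of type $\lambda$ is $1/z_\lambda$, where $z_\lambda=\prod_jj^{\lambda_j}\lambda_j!$. For $\lambda,\mu\in\Lambda_q$, set
$$\mathsf W(\lambda,\mu)=\frac1{z_\mu}\prod_{j\ge1}\Big(\sum_{d\mid j}d\lambda_d\Big)^{\mu_j}.$$

LEMMA 3.1. *We have*
$$\mathsf F_h=\sum_{\lambda^0,\ldots,\lambda^h\in\Lambda_q}\frac1{z_{\lambda^0}}\prod_{i=1}^h\mathsf W(\lambda^{i-1},\lambda^i),\qquad\mathsf A_h=\sum_{\mu\in\Lambda_q}\mathsf W^h(\iota,\mu).\tag{3.1}$$
*Let $(\mathbf a,\mathbf s)$ be uniform among the pairs such that $\mathbf s(\mathbf a)=\mathbf a$. Then the orbit of $\mathbf a$ is uniform, and the law of the cycle types of $s_0,\ldots,s_h$ is proportional to the summand of the first formula.*

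PROOF. Let $s$ and $s'$ have types $\lambda$ and $\mu$. A map $a$ such that $sa=as'$ is specified by the image of one point in each cycle of $s'$. For a cycle of length $j$, this image can be any of the $\sum_{d\mid j}d\lambda_d$ points whose period under $s$ divides $j$. All the assertions follow, since each orbit accounts for as many pairs $(\mathbf a,\mathbf s)$ as there are elements in the group. □

Set $\tau_j=t(\rho^j)$, so that $\rho^j\le\tau_j\le\rho^{j-1}$ and $\tau_1=1$. Consider the following branching process with types $1,2,\ldots$. An individual of type $d$ has, independently for each $k\ge1$, a Poisson number of children of type $dk$, with mean $\tau_{dk}/k$. The *mass* of an individual is its type. We write $\lambda^i_j$ for the number of individuals of type $j$ in generation $i$, and $\mathbb P_\lambda$ for the law of the process started from $\lambda$. We set
$$S_i=\sum_jj\lambda_j^i,\qquad\Omega_h=\{S_1=\cdots=S_h=q\}.$$

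Under $\mathbb P_\lambda$, the $\lambda^1_j$ are independent Poisson variables with means $(\tau_j/j)\sum_{d\mid j}d\lambda_d$. By (0.1), these means add up to $\sum_d\lambda_d\log(\tau_d/\rho^d)$. Hence, for $\lambda,\mu\in\Lambda_q$,
$$\mathsf W(\lambda,\mu)=\alpha^q\,\mathbb P_\lambda(\lambda^1=\mu)\,\frac{\phi(\lambda)}{\phi(\mu)},\qquad\text{where }\phi(\lambda)=\prod_j\tau_j^{\lambda_j}\in[\rho^q,1].\tag{3.2}$$
Since $\phi(\iota)=1$, we obtain
$$\alpha^{qh}\,\mathbb P_\iota(\Omega_h)\le\mathsf A_h\le\alpha^{q(h+1)}\,\mathbb P_\iota(\Omega_h).\tag{3.3}$$

3.2. *Decorations.* The next lemma is a form of the Boltzmann sampler used in [2, 15].

LEMMA 3.2. *Started from one individual of type $d$, the sequence $(S_r)_{r\ge0}$ has the law of $(d\,v_r(T))_{r\ge0}$, where $T\in\mathcal T$ is drawn with probability $\rho^{d|T|}/\tau_d$.*

PROOF. On the event of extinction, the generating series $H_d$ of this sequence satisfy
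$$H_d(x_0,x_1,\ldots)=x_0^d\exp\sum_{k\ge1}\frac{\tau_{dk}}k\big(H_{dk}(x_1,x_2,\ldots)-1\big).$$
This system determines their coefficients by induction on the total degree. A tree is a root carrying a multiset of trees. Together with (0.1), this shows that the series $\tau_d^{-1}\sum_T\rho^{d|T|}\prod_rx_r^{dv_r(T)}$ satisfy the same system. Their coefficients add up to 1, so extinction is certain. □

The individuals of type 1 form a Galton–Watson process $(\lambda_1^i)_{i\geq0}$ with Poisson offspring of mean 1. The *decoration* of such an individual is the sequence $Y=(Y_r)_{r\ge1}$, where $Y_r$ is the mass, $r$ generations later, of the families of its children of type at least 2. Decorations are independent of each other and of this Galton–Watson process.

By Lemma 3.2, $Y$ is a sum over a Poisson process of pairs $(k,T)$, $k\ge2$, with intensity $\rho^{k|T|}/k$. The pair $(k,T)$ contributes $k\,v_{r-1}(T)$ to $Y_r$. The total $|Y|=\sum_rY_r$ satisfies
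$$\mathbb E\,x^{|Y|}=\exp\sum_{k\ge2}\frac{t(\rho^kx^k)-\tau_k}k<\infty\qquad\text{for }1\le x\le\rho^{-1/2}.$$
Since $Y_r>0$ implies $|Y|\ge r$, the moments $\mathbb EY_r^2$ decay geometrically. The mean and variance formulas for Poisson sums give
$$\mathbb EY_r=b_r,\qquad\mathbb E\Big|\sum_r(Y_r-b_r)z^r\Big|^2=g(z)\quad(|z|=1).\tag{3.4}$$
Using $mx^m\le x$ for integers $m\geq1$ and $0\le x\le1/2$, we also find
$$\sum_{r\ge1}b_r=\sum_{k\ge2}\sum_T|T|\rho^{k|T|}\le\sum_{k\ge2}\rho^{k-1}t(\rho)=\frac\rho{1-\rho}<1 .$$
We can therefore fix $\theta>1$ such that
$$\sum_{r\ge1}\theta^rb_r<1\qquad\text{and}\qquad\sum_{r\ge1}\theta^r(\mathbb EY_r^2)^{1/3}<\infty.\tag{3.5}$$
In particular, $B$ has no zero in the disc $|z|\le\theta$. Note also that $b_r\le\mathbb EY_r^2$, since $Y_r$ is an integer.

3.3. *A Toeplitz determinant.* Let $Z_j=(Z_{j,r})_{r\ge1}$, $j\ge0$, be uncorrelated centered sequences, each having the covariance of $Y$. Define $w_0=0$ and $w_1,w_2,\ldots$ by
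$$\sum_{r=0}^ib_rw_{i-r}=\sum_{0\le j<i}Z_{j,i-j}.\tag{3.6}$$
Let $\Gamma_L$ be the covariance matrix of $\nabla w:=(w_i-w_{i-1})_{1\le i\le L}$, and set $\mathsf D_L=\det(\mathrm{Id}+\Gamma_L)$. Let $X=(X_1,\ldots,X_L)$ be the vector $(S_1,\ldots,S_L)$ when the process starts from one individual of type 1.

LEMMA 3.3. *The covariance matrix of $X$ has determinant $\mathsf D_L$, and $\mathsf D_L^{1/L}\to\sigma^2/c$ as $L\to\infty$.*

PROOF. Take for $Z_j$ the sum of the centered decorations of generation $j$. Since $\mathbb E\lambda_1^j=1$, these sequences have the required covariances. They are uncorrelated with the increments $\lambda_1^i-\lambda_1^{i-1}$, which are orthonormal. We have
$$X_i-\mathbb EX_i=\sum_{r=0}^{i-1}b_r\big(\lambda_1^{i-r}-1+w_{i-r}\big).$$
So $X-\mathbb EX$ is the image of $(\lambda_1^i-\lambda_1^{i-1})_{1\le i\le L}+\nabla w$ by a triangular matrix with unit diagonal. This proves the first assertion.

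Define $U_{j,r}$ by
$$\sum_rU_{j,r}z^r=\frac{1-z}{B(z)}\sum_rZ_{j,r}z^r .$$
Then $w_i-w_{i-1}=\sum_{0\le j<i}U_{j,i-j}$, and $\mathbb EU_{j,r}^2$ decays geometrically in $r$ by (3.5). Extend this sum to $j<0$ by means of further uncorrelated copies. By (3.4), the result is a weakly stationary sequence with spectral density $|1-z|^2g(z)/|B(z)|^2$. Its covariance matrix exceeds $\Gamma_L$ by a nonnegative matrix of trace at most $\sum_rr\,\mathbb EU_{0,r}^2<\infty$. Replacing $\Gamma_L$ by it changes $\log\mathsf D_L$ by at most this trace.

We conclude with Szegő's theorem [9]: the $L$th root of the $L\times L$ Toeplitz determinant of a positive continuous symbol converges to the geometric mean of the symbol. □

**4. The probability of a flat profile.** We set $\kappa_q=(2\pi\sigma^2q)^{-1/2}$. The goal of this section is the following estimate.

PROPOSITION 4.1. *There is a constant $C$ such that, for every $\nu>0$, all $q\ge q_0(\nu)$ and all $h\ge0$,*
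$$e^{-Cq}(e^{-\nu}\kappa_q)^h\le\mathbb P_\iota(\Omega_h)\le e^{Cq}(e^\nu\kappa_q)^h .$$

4.1. *Upper bound.* A flat profile forces the individuals of type 1 to carry a proportion $c$ of the mass.

LEMMA 4.2. *For every $\varepsilon>0$, there exist $L_\varepsilon\geq1$ and $\delta_\varepsilon>0$ such that, for large $q$, we have $\mathbb P_\lambda(S_{L_\varepsilon}=q)\le e^{-\delta_\varepsilon q}$ for all $\lambda\in\Lambda_q$ with $|\lambda_1-cq|>\varepsilon q$.*

PROOF. Write $S_L=S'+S''$, where $S'$ comes from the ancestors of type 1. It is a sum of $\lambda_1$ independent copies of $X_L$, and $\mathbb EX_L=b_0+\cdots+b_L\to1/c$. For large $L$, we thus have $|\mathbb ES'-q|>2\varepsilon q/3$.

By Lemma 3.2, an ancestor of type $d\ge2$ contributes $d\,v_L(T)\le d|T|1_{\{|T|>L\}}$ to $S''$. For $L\ge4$,
$$\mathbb E\,\rho^{-d\,v_L(T)/4}\le1+\sum_{|T|>L}\rho^{d(3|T|/4-1)}\le1+\sum_{|T|>L}\rho^{|T|}.$$
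Consequently,
$$\mathbb P_\lambda(S''>\varepsilon q/3)\le\rho^{\varepsilon q/12}\exp\Big(q\sum_{|T|>L}\rho^{|T|}\Big).$$
We fix $L=L_\varepsilon$ so large that this is exponentially small in $q$.

The variable $X_L$ has a finite exponential moment, because $|Y|$ and the sizes of the first $L$ generations of a Poisson Galton–Watson process do. By Chernoff's bound, $\mathbb P_\lambda(|S'-\mathbb ES'|>\varepsilon q/3)$ is exponentially small, uniformly in $\lambda_1\le q$. Outside these two events, $S_L\ne q$. □

LEMMA 4.3. *For every $\nu>0$, every sufficiently large $L$, and all $q\ge q_0(\nu,L)$,*
$$\max_{\lambda\in\Lambda_q}\mathbb P_\lambda(\Omega_L)\le(e^\nu\kappa_q)^L.$$

PROOF. Choose $\varepsilon\in(0,c)$ with $c/(c-\varepsilon)<e^\nu$, and let $L\ge L_\varepsilon$. By Lemma 4.2, we may assume that $\lambda_1\ge(c-\varepsilon)q$.

We use the lattice local limit theorem [1]. Consider a square integrable vector in $\mathbb Z^L$, with covariance $\Sigma$, whose support contains $0$ and generates $\mathbb Z^L$. The largest atom of a sum of $m$ independent copies is then equivalent to $(2\pi m)^{-L/2}(\det\Sigma)^{-1/2}$. This applies to $X$, whose support contains $0$ and all the vectors $(1,\ldots,1,0,\ldots,0)$. Conditioning on the families of the ancestors of type at least 2, we get
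$$\mathbb P_\lambda(\Omega_L)\le(1+o(1))\,\big(2\pi(c-\varepsilon)q\big)^{-L/2}\,\mathsf D_L^{-1/2}.$$
The result follows from Lemma 3.3. □

4.2. *Lower bound.* Once the decorations are given, a flat profile prescribes the number of individuals of type 1 in every generation. Let $Y(i,v)$, $i\ge0$, $v\ge1$, be independent decorations. Define a Markov chain $R^i=(R^i_r)_{r\ge1}$ on finitely supported sequences of nonnegative integers by
$$m_i=q-R_1^i,\qquad R_r^{i+1}=R^i_{r+1}+\sum_{1\le v\le m_i}Y_r(i,v).$$
Here $R^i_r$ is the mass that earlier decorations have already placed in generation $i+r-1$. Set $p(m,m')=e^{-m}m^{m'}/m'!$ for $m,m'\ge0$, and $p(m,m')=0$ otherwise. Conditioning on the decorations, we obtain
$$\mathbb P_\iota(\Omega_h)=\mathbb E\Big[\prod_{i=1}^hp(m_{i-1},m_i)\ \Big|\ R^0=0\Big].\tag{4.1}$$
This is itself a Feynman–Kac formula. We rescale its state by setting
$$\beta_r=\sum_{s\ge r}b_s,\qquad y_r=\frac{R_r-cq\beta_r}{\sqrt{cq}},\qquad\|y\|=\sum_{r\ge1}\theta^r|y_r| .$$
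We let $\mathcal K_q$ be the set of states with $\|y\|\le K$, for a constant $K$ chosen below.

LEMMA 4.4. *There exist constants $K,c_0>0$ such that, for every $L$ with $\theta^L\ge2$,*
$$\liminf_{q\to\infty}\ \inf_{R\in\mathcal K_q}(2\pi cq)^{L/2}\,\mathbb E\Big[1_{\mathcal K_q}(R^L)\prod_{i=1}^Lp(m_{i-1},m_i)\ \Big|\ R^0=R\Big]\ge c_0\,\mathsf D_L^{-1/2}.$$

PROOF. Since $c(1+\beta_1)=1$, we have $m_i=cq-\sqrt{cq}\,y_1^i$. As long as $m_i\ge0$, the rescaled state satisfies $y^{i+1}=\mathsf Cy^i+Z_i$, where
$$(\mathsf Cy)_r=y_{r+1}-b_ry_1,\qquad Z_{i,r}=\frac1{\sqrt{cq}}\sum_{1\le v\le m_i}(Y_r(i,v)-b_r).$$
By (3.5), the operator $\mathsf C$ is a contraction:
$$\|\mathsf Cy\|\le\theta^{-1}\|y\|-|y_1|+|y_1|\sum_{r\ge1}\theta^rb_r\le\theta^{-1}\|y\|.$$
Write $y^i=\mathsf C^iy^0+\tilde y^i$, with $\tilde y^i=\sum_{j<i}\mathsf C^{i-1-j}Z_j$. Unrolling the recursion shows that $w_i:=\tilde y_1^i$ satisfies (3.6). The deterministic part $u_i:=(\mathsf C^iy^0)_1$ satisfies $|u_i|\le K\theta^{-i}$. Since $\theta^L\ge2$, the event $\mathcal E=\{\|\tilde y^L\|<K/2\}$ implies $R^L\in\mathcal K_q$.

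Let $q\to\infty$ along any sequence, with any initial states in $\mathcal K_q$. After extraction, $(u_0,\ldots,u_L)$ converges. We claim that $(Z_0,\ldots,Z_{L-1})$ converges in law, for the norm $\|\cdot\|$, to independent centered Gaussian sequences with the covariance of $Y$.

We argue by induction on $i$. If $\|y^i\|$ is bounded in probability, then $m_i/(cq)\to1$ in probability. The central limit theorem, applied conditionally on the past, gives the finite-dimensional convergence of $Z_i$. Since $m_i\le q$, the tails are controlled by
$$\mathbb E\sum_{r\ge r_0}\theta^r|Z_{i,r}|\le c^{-1/2}\sum_{r\ge r_0}\theta^r(\mathbb EY_r^2)^{1/2},$$
which tends to 0 as $r_0\to\infty$. Then $\|y^{i+1}\|$ is bounded in probability, and the claim follows.

By Stirling's formula, uniformly when $y_1^{i-1}$ and $y_1^i$ are bounded,
$$\sqrt{2\pi cq}\;p(m_{i-1},m_i)=\exp\big(-(y_1^i-y_1^{i-1})^2/2\big)+o(1).$$
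From now on, the $Z_i$ denote the Gaussian limits, and $|\cdot|$ is the Euclidean norm. The event $\mathcal E$ is open and invariant under $Z\mapsto-Z$. So the lower limit along our sequence is at least
$$\mathbb E\big[1_{\mathcal E}\,e^{-|\nabla w+\nabla u|^2/2}\big]=e^{-|\nabla u|^2/2}\,\mathbb E\big[1_{\mathcal E}\,e^{-|\nabla w|^2/2}\cosh\langle\nabla w,\nabla u\rangle\big]\ge e^{-|\nabla u|^2/2}\,\mathsf D_L^{-1/2}\,\widetilde{\mathbb P}(\mathcal E).$$
Here $\widetilde{\mathbb P}$ is the probability with density $\mathsf D_L^{1/2}e^{-|\nabla w|^2/2}$. Under $\widetilde{\mathbb P}$, each $\tilde y^L_r$ is still a centered Gaussian variable, and its variance has not increased. Therefore
$$\widetilde{\mathbb E}\|\tilde y^L\|\le\mathbb E\|\tilde y^L\|\le\frac{\mathbb E\|Z_0\|}{1-\theta^{-1}}.$$
We take $K$ equal to four times the right-hand side, so that $\widetilde{\mathbb P}(\mathcal E)\ge1/2$. Finally, $|\nabla u|^2\le4K^2/(1-\theta^{-2})$, a bound that does not depend on $L$. □

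PROOF OF PROPOSITION 4.1. The upper bound follows from Lemma 4.3 and the Markov property, applied to $\lfloor h/L\rfloor$ blocks, since $\kappa_q^{-L}\le e^q$ for large $q$.

For the lower bound, we first enter $\mathcal K_q$ from $R^0=0$. For each $s\ge1$, select $n_s=\lfloor cqb_s/2\rfloor$ of the $q$ ancestors, these selections being disjoint. We ask that the Poisson process of each of them consist of the single pair $(2,T)$, where $T$ is the path with $s$ vertices. We ask that the other ancestors have no decoration. With $p_0=\mathbb P(Y=0)>0$, this has probability
$$p_0^q\prod_s(\rho^{2s}/2)^{n_s}=e^{-O(q)},$$
because $\sum_ssb_s<\infty$. On this event, $R_r^1=2\sum_{s\ge r}n_s$, so that
$$0\le cq\beta_r-R^1_r\le\sum_{s\ge r}\min(2,qb_s)\le2q^{1/3}\sum_{s\ge r}b_s^{1/3}.$$
By (3.5), $\|y^1\|=O(q^{-1/6})$, and thus $R^1\in\mathcal K_q$ for large $q$. Moreover $0\le m_1\le q$, so that $p(q,m_1)\ge e^{-q}$.

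By Lemmas 3.3 and 4.4, we can choose $L$ such that, for large $q$, each block of $L$ steps from $\mathcal K_q$ to $\mathcal K_q$ contributes at least $(e^{-\nu}\kappa_q)^L$ to (4.1). We use $\lceil h/L\rceil$ blocks and the fact that the events $\Omega_h$ decrease. We conclude by observing that $(e^{-\nu}\kappa_q)^L\ge e^{-q}$ for large $q$. □

PROOF OF THEOREM 1.2. By Proposition 2.1 and (2.1),
$$\log|\mathcal F_{n,q}|=\log\mathsf A_{(n-\log^*q)_+}+O(q).$$
It remains to apply (3.3) and Proposition 4.1. For the finitely many small values of $q$, the bounds $1\le\mathsf A_h\le4^{qh}$ provide a finite $\nu_q$. □

**5. The genealogy of a typical forest.** A single bottleneck could alter a genealogy, so we have to exclude atypical levels from a whole window of length of order $q$. This is where the exact value of $\sigma^2$ is needed.

Set $h=n+1$, and draw $(\mathbf a,\mathbf s)$ as in Lemma 3.1. Let $\lambda^i$ be the cycle type of $s_i$. Given $\varepsilon\in(0,c/2)$, we call a level $i<h$ *bad* if $|\lambda^i_1-cq|>\varepsilon q$, or if $\lambda^{i+1}_j>0$ for some $j>\varepsilon q$.

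LEMMA 5.1. *Fix $\varepsilon$ and $t>0$. Under the assumptions of Theorem 1.4, with probability tending to 1, the interval $[I-tq-1,I]$ is contained in $[0,h)$ and contains no bad level.*

PROOF. Fix $\nu>0$, and set $\ell=\log^*q$ and $H=h-\ell$. Let $\Psi$ be a nonnegative function of $H+1$ consecutive cycle types. By (3.1) and (3.2),
$$\mathbb E\,\Psi(\lambda^\ell,\ldots,\lambda^h)\le\frac{\mathsf F_\ell\,\alpha^{q(H+1)}}{\mathsf F_h}\max_{\lambda\in\Lambda_q}\mathbb E_\lambda[\Psi1_{\Omega_H}]\le e^{2\nu H}\kappa_q^{-H}\max_{\lambda\in\Lambda_q}\mathbb E_\lambda[\Psi1_{\Omega_H}].\tag{5.1}$$
The second inequality holds for large $q$. It follows from Propositions 2.1 and 4.1, from (3.3), and from $q=o(H)$.

We have $\mathbb E_\lambda\lambda_j^1\le q\rho^{j-1}$. Together with Lemma 4.2, this gives $\delta>0$, depending only on $\varepsilon$, such that, for large $q$,
$$\max_{\lambda\in\Lambda_q}\mathbb P_\lambda(\Omega_{L_\varepsilon}\cap\{\text{level 0 is bad}\})\le e^{-2\delta q}.$$
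Choose $L\ge L_\varepsilon$ such that Lemma 4.3 applies to $2L$. Let $\chi$ be the indicator that one of the levels $0,\ldots,L-1$ is bad. For large $q$ and all $\lambda\in\Lambda_q$,
$$\mathbb E_\lambda\big[e^{\delta q\chi}1_{\Omega_{2L}}\big]\le(e^\nu\kappa_q)^{2L}+Le^{-\delta q}\le(e^{2\nu}\kappa_q)^{2L}.\tag{5.2}$$

Consider the segments $[\ell+jL,\ell+(j+1)L)$, for $0\le j\le\lfloor H/L\rfloor-2$. Fix a parity for $j$, and let $J$ be the number of segments of this parity that contain a bad level. The blocks of $2L$ steps that start with these segments are disjoint, and they cover all but at most $3L$ of the $H$ steps. By (5.1), (5.2) and the Markov property, for large $q$,
$$\mathbb Ee^{\delta qJ}\le e^{4\nu H}\kappa_q^{-3L}\le e^{5\nu H}.$$
Jensen's inequality gives $\mathbb EJ\le5\nu H/(\delta q)$.

A given segment meets $[I-tq-1,I]$ for at most $tq+L+2$ values of $I$. The segments of the two parities cover this interval with probability tending to 1. The probability of failure is therefore at most $10\nu t/\delta+o(1)$. Since $\delta$ does not depend on $\nu$, the lemma follows. □

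PROOF OF THEOREM 1.4. Fix $t$. Lemma 5.1 remains true when $\varepsilon$ tends to 0 sufficiently slowly. We condition on values of $\mathbf s$ and $I$ for which its conclusion holds. Each level of $[I-tq,I]$ then has $(c+O(\varepsilon))q$ fixed points and no cycle longer than $\varepsilon q$.

By the proof of Lemma 3.1, the maps $a_i$ are conditionally independent. The parent of a point of period $j$ is uniform among the points whose period divides $j$, and these include all the fixed points. Points in distinct cycles have independent parents.

The $k$ sampled vertices lie in distinct cycles with probability $1-O(\varepsilon)$. Suppose that their ancestors on some level lie in distinct cycles. At the next step, they all have fixed parents with probability at least $(c/2)^k$. Two of them fall into the same cycle with probability at most $k^2\varepsilon/c$. Hence, with probability tending to 1, the $k$ lines reach $k$ distinct fixed points within $\sqrt q$ steps.

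From then on, each line picks its parent uniformly and independently among the $(c+O(\varepsilon))q$ fixed points of the level below. At each step, a given pair of blocks merges with probability $(1+o(1))/(cq)$, uniformly over the window. Multiple mergers have probability $O(q^{-2})$. As in [12], the jump chain and the holding times divided by $cq$ converge to those of Kingman's coalescent, up to time $t/c$. Since $t$ is arbitrary, the theorem follows. □

**6. Consequences.** We close with some direct applications.

- By (3.1), the sequence $n\mapsto|\mathcal F_{n,q}|$ satisfies a linear recurrence of order at most $|\Lambda_q|$. Its growth rate $\varrho_q=\lim_n|\mathcal F_{n,q}|^{1/n}$ is the spectral radius of $\mathsf W$. Theorem 1.2 gives
$$\lim_{q\to\infty}\varrho_q\sqrt q\,\alpha^{-q}=(2\pi\sigma^2)^{-1/2}\approx0.313 .$$
For comparison, $\varrho_2=2$, $\varrho_3=3+\sqrt3$, and $\varrho_4$ is the largest root of $x^3-16x^2+51x-40$. The corresponding values of $\varrho_q\sqrt q\,\alpha^{-q}$ are $0.324$, $0.317$ and $0.315$.

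- As $q\to\infty$, the expansion (1.2) has $e^{o(q)}$ terms if and only if $n-\log^*q\to-\infty$. It has superexponentially many terms in $q$ if and only if $n-\log^*q\to+\infty$. Indeed, the two extreme cases are given by Theorems 1.3 and 1.2. When $n-\log^*q$ stays bounded, Theorem 1.2 gives $\log|\mathcal F_{n,q}|=O(q)$. A lower bound of the same order follows from monotonicity in $n$ and from Theorem 1.3, applied at time $\log^*q-j$ for a large fixed $j$.

- The coalescence degree of a forest is its number of childless vertices below the top level. By [5], Theorem 1.5, it is the first order in $1/N$ at which the forest enters the expansion. If $q\to\infty$ and $n/\log^*q\to\infty$, all but a vanishing proportion of the forests have coalescence degree $(\mu+o(1))nq$, where $\mu=0.438\ldots$. To see this, give the weight $u$ to each leaf in the series $t$. It is known [6, 17] that the radius of convergence $\rho(u)$ is analytic at $u=1$, with $-\rho'(1)/\rho=\mu$. By Chernoff's bound, for each $\varepsilon>0$, an exponentially small proportion of the trees with $m$ vertices have a number of leaves outside $(\mu\pm\varepsilon)m$. Adding a common root embeds $\mathcal F_{n,q}$ among the trees with $m=q(n+2)+1$ vertices, and $|\mathcal F_{n,q}|=\alpha^{m-o(m)}$ by Theorem 1.2. For uniform jungles, the corresponding constant is $1/e=0.367\ldots$.

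- Since the potentials are positive, every element of $\mathcal F_{n,N}$ occurs with positive probability as the complete unlabeled genealogy of $N$ particles over $n+1$ selections. When $N\to\infty$ and $n/\log^*N\to\infty$, the shortest fixed-length encoding of this genealogy therefore uses $\log_2\alpha+o(1)\approx1.56$ bits per particle and per generation.
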